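\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CG}{C^{Gauss}}

\title{Minimum information copula under fixed Kendall's $\tau$ turns Gaussian as $\tau$ approaches its lower bound:\\ a sharp inequality in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two dimensions, the minimum information copula under fixed Kendall's $\tau$ (MICK) is the Frank copula. We study MICK in any dimension $d$ for negative $\tau$, in terms of the concordance probability $q=\int C\dd C$. We prove that every copula has information at least $\frac1{d-1}\log(K_d/q)$, and we identify the best constant $K_d$ through a one-dimensional entropy problem. In particular, $K_3=2/(3\sqrt3\pi e)$. The bound is asymptotically attained as $q\to0$, and a remainder term forces MICK to converge to the Gaussian copula with correlation $-1/(d-1)$. The same constant governs finite samples: if $n\ll k\ll n^2$, then $n$ independent uniform points in the cube contain at most $k$ concordant pairs with probability $\{(1+o(1))k/(K_dn^2)\}^{n/(d-1)}$. Finally, we determine the information of MICK up to $o(1)$ as $d\to\infty$, uniformly over negative $\tau$.
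\end{abstract}

\section{Introduction}

When only a rank correlation is known, a natural model is the copula that has this correlation and is otherwise closest to independence. Meeuwissen and Bedford~\cite{MB} studied this choice for Spearman's $\rho$, and Sukeda and Sei~\cite{SS1} studied it for Kendall's $\tau$. We use the standard multivariate version of $\tau$~\cite{Joe}. Inequalities between vectors are understood coordinatewise.

\begin{definition}[MICK]
Let $C$ be a copula on $[0,1]^d$, $d\ge2$, and let $U,U'$ be independent observations from it. Put
$$q(C)=\Prob(U<U')=\int C\dd C,\qquad \tau(C)=\frac{2^dq(C)-1}{2^{d-1}-1}.$$
The information of $C$ is $I(C)=\int c\log c$ if $C$ has a density $c$, and $+\infty$ otherwise. A MICK is a minimizer in
$$\mathcal I_d(q)=\inf\{I(C):q(C)=q\}.$$
\end{definition}
\noindent Negative $\tau$ corresponds to $q<2^{-d}$, and the lower bound of $\tau$ corresponds to $q=0$.

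For $d=2$, Sukeda and Sei~\cite{SS2} identified MICK with the Frank copula by solving a Liouville equation. The same density is the limit of the Mallows model~\cite{Starr} and the entropy maximizer among permutons with a fixed inversion density~\cite{KKRW}. These solutions rely on the general solution of a planar equation or on the product formula for inversions. Neither is available for $d\ge3$, where the constraint is still non-convex. The end of the range also changes. For $d=2$, only the lower Fr\'echet--Hoeffding bound has $q=0$. For $d\ge3$, that bound is not a copula, and many different copulas minimize $\tau$~\cite{FMS,AF}. It is then natural to ask how much information a given negative $\tau$ requires, and which minimizer of $\tau$ the entropy principle selects.

We answer with one inequality. Throughout, $m=d-1$. For a density $\rho$ on $\R$, write $h(\rho)=-\int\rho\log\rho$ and $M(\rho)=\iint|s-s'|^m\rho(s)\rho(s')\dd s\dd s'$. Define
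\begin{equation}\label{eq:const}
a_d=\sup_{M(\rho)<\infty}\Big\{h(\rho)-\frac1m\log M(\rho)\Big\},\qquad
B_d=\frac{(d/m)^{m/2}}{\sqrt d},\qquad
K_d=\frac{e^{-ma_d}}{2\,m!\,B_d^{\,d}}.
\end{equation}
We prove that every copula satisfies
\begin{equation}\label{eq:main}
q(C)\,e^{(d-1)I(C)}\ \ge\ K_d,
\end{equation}
and that $K_d$ cannot be increased. For $d=3$, this reads
$$I(C)\ \ge\ \frac12\log\frac{16}{3\sqrt3\,\pi e\,(1+3\tau(C))}.$$
A copula that nearly attains \eqref{eq:main} must be close to $\CG$, the singular Gaussian copula whose correlations all equal $-1/(d-1)$.

The closest earlier work concerns samples with no concordant pair at all, that is, antichains. For $d=3$, the probability of this event equals the probability that one random permutation lies below another in the weak order. It was studied by Hammett and Pittel~\cite{HP}, and Boretsky et al.~\cite{Bor} showed that it is $\exp\{(-\frac12+o(1))n\log n\}$. Elvey Price and Park~\cite{EP} obtained the limit shape of uniform random antichains in $[0,1]^d$. Our convergence statements are counterparts of their theorem for a soft constraint, and do not use it. To our knowledge, inequality \eqref{eq:main}, its exact constant, and the resulting asymptotics for samples with $n\ll k\ll n^2$ concordant pairs are new for every $d\ge3$.

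Our proof averages a one-dimensional inequality over random increasing lines. Averaging over random chains goes back to Lubell's proof of Sperner's theorem~\cite{Lub}, and the problem of minimizing comparable pairs was solved for the Boolean lattice by Kleitman~\cite{Kle}. The number $B_d$ is a constant in the sharp Young inequality~\cite{Bec,BL}, although that inequality is not needed here.

Section 2 proves \eqref{eq:main} with a remainder term. Section 3 shows that it is sharp and finds the limit of MICK. Section 4 treats finite samples, and Section 5 treats all negative $\tau$ in high dimension. Section 6 checks the constants against explicit cases, and Section 7 lists what remains open.

\section{Kendall's $\tau$ bounds the information from below}

The argument has three steps. We collect the one-dimensional facts, express $q$ as an average over lines, and then decompose the information along the same lines. Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$.

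\begin{lemma}\label{lem:one}
(i) Each $a_d$ is finite, $a_2=2-\log2$, and $a_3=\frac12\log(\pi e)$.

\noindent(ii) For large $L$, there is a density $\rho_0$ on $[-L,L]$ with $h(\rho_0)\ge a_d-O(L^{-1/2})$ and $M(\rho_0)\le1+O(L^{-1})$.

\noindent(iii) $\limsup_{d\to\infty}a_d\le0$.
\end{lemma}
\begin{proof}
Let $Z,Z'$ be independent with density $\rho$ and distribution function $F$. Jensen's inequality gives the classical bound
$$\E|Z-Z'|=2\int F(1-F)\ \ge\ 2\,\E\frac{F(Z)(1-F(Z))}{\rho(Z)}\ \ge\ 2e^{h(\rho)-2},$$
with equality for the logistic density. This gives $a_2$. Monotonicity of $L^m$ norms gives $a_d\le a_2$. For $d=3$, we have $M(\rho)=2\operatorname{Var}Z$, so the normal density is optimal. This proves (i).

The functional defining $a_d$ is affine invariant, so we may take $M(\rho)=1$ and median $0$. Then $\E|Z|\le2$, because $Z'$ has the sign opposite to $Z$ with conditional probability $1/2$. Let $A$ be an interval and $p=\Prob(Z\notin A)$. Given $Z\notin A$, the first absolute moment is at most $2/p$, so the entropy is at most $\log(4e/p)$. Splitting the entropy according to this event gives
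\begin{equation}\label{eq:split}
h(\rho)\le(1-p)\,h(\rho_A)+O(p\log(e/p)),
\end{equation}
where $\rho_A$ is $\rho$ conditioned on $A$ and the implied constant is absolute.

For (ii), choose $h(\rho)\ge a_d-1/L$ and $A=[-L,L]$. Then $p\le2/L$ and $M(\rho_A)\le(1-p)^{-2}$, so $\rho_0=\rho_A$ works. For (iii), let $A$ be the interval between the quantiles of orders $1/m$ and $1-1/m$. Then $1=M(\rho)\ge|A|^m/m^2$, so $h(\rho_A)\le\log|A|\le\frac2m\log m$. Now apply \eqref{eq:split} with $p=2/m$.
\end{proof}

We work with normal scores. Let $\nu$ be the standard normal law on $\R^d$, with density $\varphi$. For any law $\mu$ on $\R^d$ and $\delta\ge0$, put
$$I(\mu)=\mathrm{KL}(\mu\,\|\,\nu),\qquad q_\delta(\mu)=\Prob(X'-X>\delta\one),\qquad q(\mu)=q_0(\mu),$$
where $X,X'$ are independent with law $\mu$ and $\one=(1,\dots,1)$. If $\mu$ has standard normal margins and copula $C$, then $I(\mu)=I(C)$ and $q(\mu)=q(C)$. The case $\delta>0$ is needed only in Section 4.

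Let $H=\{y\in\R^d:\sum_iy_i=0\}$, with the measure $\mathrm{d}y=\mathrm{d}y_1\cdots\mathrm{d}y_m$. This is surface measure divided by $\sqrt d$. Hence
\begin{equation}\label{eq:gamma}
\gamma(y)=\varphi(y)^{m/d}/B_d
\end{equation}
is a probability density on $H$, and $\gamma\le(2\pi)^{-m/2}\sqrt d\le1$. The corresponding law, also written $\gamma$, is Gaussian with covariance $d/m$ times the identity of $H$. Its coordinates are standard normal with correlation $-1/m$, so its copula is $\CG$.

Suppose that $X$ has a density $f$. Let $V$ be independent of $X$ and uniform on the simplex $\{v>0:\sum_iv_i=1\}$, and put $V_*=\min_iV_i$. We project $X$ onto $H$ in the random direction $V$:
$$S=\sum_iX_i,\qquad Y=X-SV.$$
For fixed $v$, the map $(y,s)\mapsto y+sv$ has Jacobian one. Thus the density of $Y$ given $V=v$ and the density of $S$ given $(Y,V)=(y,v)$ are
$$g_v(y)=\int f(y+sv)\dd s,\qquad \rho_{y,v}(s)=\frac{f(y+sv)}{g_v(y)}.$$
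Write $G=g_V(Y)$ and $M=M(\rho_{Y,V})$. Let $M_\delta$ be the double integral defining $M$, restricted to $|s-s'|V_*>\delta$.

\begin{lemma}\label{lem:polar}
For every $\delta\ge0$,
\begin{equation}\label{eq:polar}
q_\delta(\mu)=\frac1{m!}\,\E\int_H\iint_{(s'-s)V_*>\delta}(s'-s)^mf(y+sV)f(y+s'V)\dd s\dd s'\dd y=\frac{\E[GM_\delta]}{2\,m!}.
\end{equation}
\end{lemma}
\begin{proof}
For $x<x'$, write $x'=x+rv$ with $r>0$ and $v$ in the simplex. Then $\mathrm{d}x'=r^m\dd r\dd v_1\cdots\mathrm{d}v_m$, and the simplex has measure $1/m!$. Substituting $x=y+sv$ and $s'=s+r$ gives the first equality. The inner double integral equals $\frac12g_V(y)^2$ times the value of $M_\delta$ at $(y,V)$, which gives the second.
\end{proof}

Consider the three nonnegative quantities
$$D=\E\log\frac{G}{\gamma(Y)},\qquad R=\frac{\E S^2}{d(d+1)},\qquad \Delta=\E\Big[a_d+\frac1m\log M-h(\rho_{Y,V})\Big].$$
We write $W_2$ for the quadratic Wasserstein distance on $\R^d$.

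\begin{lemma}\label{lem:identity}
If $I(\mu)<\infty$, then
\begin{equation}\label{eq:identity}
I(\mu)=\frac1m\log K_d-\frac1m\E\log\frac{GM}{2\,m!}+\frac dmD+R+\Delta,
\end{equation}
with all terms finite. Moreover,
\begin{equation}\label{eq:W}
W_2^2(\mu,\gamma)\le2(d+1)\Big(\frac dmD+R\Big).
\end{equation}
\end{lemma}
\begin{proof}
Finite $I(\mu)$ implies that $\E|X|^2<\infty$ and that $\log f(X)=\log G+\log\rho_{Y,V}(S)$ is integrable. Both summands have integrable negative parts, because $Y$ and $S$ have finite second moments. Hence both are integrable. So is $\log M$, by Lemma~\ref{lem:polar} and the bounds
$$m\{h(\rho_{Y,V})-a_d\}\le\log M\le GM-\log G.$$
By the definition of $\Delta$,
\begin{equation}\label{eq:a}
\E\log f(X)=\frac dm\E\log G-\frac1m\E\log(GM)-a_d+\Delta.
\end{equation}
Since $\E V=\one/d$ and $\E|V|^2=2/(d+1)$, the projection decreases the second moment:
$$\E|Y|^2=\E|X|^2-\frac2d\E S^2+\frac2{d+1}\E S^2=\E|X|^2-2R.$$
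Together with \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:b}
\E\log\varphi(X)=\E\log\varphi(Y)-R=\frac dm\E\log\gamma(Y)+\frac dm\log B_d-R.
\end{equation}
Subtracting \eqref{eq:b} from \eqref{eq:a} and using \eqref{eq:const} proves \eqref{eq:identity}.

Talagrand's inequality~\cite{Tal} states that $W_2^2(\cdot,\gamma)\le2\sigma^2\,\mathrm{KL}(\cdot\,\|\,\gamma)$ for a Gaussian law $\gamma$ with covariance $\sigma^2$ times the identity. We apply it on $H$. By convexity, the law of $Y$ has divergence at most $D$ from $\gamma$. Also $\E|X-Y|^2=2dR$. Therefore $W_2(\mu,\gamma)\le\sqrt{2dD/m}+\sqrt{2dR}$, and \eqref{eq:W} follows from the Cauchy--Schwarz inequality.
\end{proof}

These two lemmas give our main inequality.

\begin{theorem}\label{thm:ineq}
For $d\ge2$ and every law $\mu$ on $\R^d$,
$$I(\mu)\ \ge\ \frac1{d-1}\log\frac{K_d}{q(\mu)}+\frac{W_2^2(\mu,\gamma)}{2(d+1)}.$$
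In particular, every copula of finite information satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
We may assume $I(\mu)<\infty$. By Lemma~\ref{lem:polar}, $q(\mu)>0$ and $\xi=GM/(2\,m!\,q(\mu))$ has mean one. Hence \eqref{eq:identity} becomes
\begin{equation}\label{eq:deficit}
I(\mu)-\frac1m\log\frac{K_d}{q(\mu)}=\frac dmD+R+\Delta+\frac1m\E[\xi-1-\log\xi].
\end{equation}
All four terms are nonnegative, and \eqref{eq:W} applies.
\end{proof}

\section{MICK approaches the Gaussian copula}

Identity \eqref{eq:deficit} indicates how to attain the bound. The mass should form a thin layer around $H$ and project to $\gamma$. The thickness of the layer should be proportional to $\gamma^{-1/m}$, so that $\xi$ is nearly constant.

\begin{lemma}\label{lem:construction}
Let $L$ be large and $0<2\,m!\,q\le L^{-5m}$. There is a law $\mu$ with
$$q(\mu)\le q,\qquad I(\mu)\le\frac1m\log\frac{K_d}{q}+O(L^{-1/8}).$$
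\end{lemma}
\begin{proof}
In this proof, let $Y$ have the law $\gamma$ conditioned on the ball $|y|^2\le\log L$. This ball has $\gamma$-measure $\beta=1-O(L^{-1/8})$. Independently, let $Z$ have the density $\rho_0$ of Lemma~\ref{lem:one}(ii). For $0<\epsilon\le L^{-5}$, put
$$\sigma=\gamma^{-1/m},\qquad S=\epsilon\,\sigma(Y)Z,\qquad X=Y+S\one/d,$$
and let $\mu$ be the law of $X$. Its density satisfies $f(X)=\gamma(Y)^{d/m}\rho_0(Z)/(\epsilon\beta)$. Since $|X|^2=|Y|^2+S^2/d$, equation \eqref{eq:gamma} gives
\begin{equation}\label{eq:LR}
\log\frac{f(X)}{\varphi(X)}=\log\rho_0(Z)-\log\big(\epsilon\beta B_d^{d/m}\big)+\frac{S^2}{2d}.
\end{equation}
On the ball, $\sigma$ and $|\nabla\log\gamma|$ are $O(L)$. In particular, $S=O(\epsilon L^2)=O(L^{-3})$.

Let primes denote an independent copy. If $X<X'$, then $|Y'-Y|\le|X'-X|\le S'-S=O(L^{-3})$. Consequently $\gamma(Y')/\gamma(Y)$ and $\sigma(Y')/\sigma(Y)$ are $1+O(L^{-2})$, and
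$$S'-S\le r:=\epsilon\,\sigma(Y)\,(Z'-Z+c_1/L)$$
for a constant $c_1=c_1(d)$. Given $(Y,Z,Z')$, the point $Y'$ must then lie in the simplex $\{y'\in H:y'-Y+r\one/d>0\}$, whose measure is $r_+^m/m!$. We have $\gamma\sigma^m=1$ and $\E(Z'-Z)_+^m=M(\rho_0)/2$. Minkowski's inequality therefore yields
$$q(\mu)\le\frac{1+O(L^{-2})}{\beta\,m!}\,\epsilon^m\,\E(Z'-Z+c_1/L)_+^m\le\frac{\epsilon^m}{2\,m!}\,(1+c_2L^{-1/8}),$$
with $c_2=c_2(d)>0$. Choose $\epsilon$ so that the right side equals $q$. The assumption on $q$ ensures $\epsilon\le L^{-5}$. Taking expectations in \eqref{eq:LR} now gives the bound on $I(\mu)$.
\end{proof}

The copula of a law $\mu$ with $I(\mu)<\infty$ has concordance probability $q(\mu)$. Its information is $I(\mu)$ minus the divergences of the margins from the standard normal law. Mixing it with the independence copula does not increase the information and moves $q$ continuously to $2^{-d}$. Therefore
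\begin{equation}\label{eq:mix}
\mathcal I_d(q)\le I(\mu)\qquad\text{whenever }q(\mu)\le q\le2^{-d}.
\end{equation}

\begin{theorem}\label{thm:mick}
Let $d\ge2$. A MICK of finite information exists for each $q\in(0,2^{-d}]$. As $q\to0$,
$$0\le\mathcal I_d(q)-\frac1{d-1}\log\frac{K_d}{q}=O\big(q^{1/(40m)}\big),$$
so $K_d$ is the best constant in \eqref{eq:main}. Moreover, every choice of MICK $C_q$ satisfies
$$\|C_q-\CG\|_\infty=O\big(q^{1/(120m)}\big).$$
\end{theorem}
\begin{proof}
The set of copulas is compact in the uniform norm. On this set $q(\cdot)$ is continuous and $I$ is lower semicontinuous. The infimum is finite by Lemma~\ref{lem:construction} and \eqref{eq:mix}, so it is attained. The estimate for $\mathcal I_d(q)$ follows from Theorem~\ref{thm:ineq} and from Lemma~\ref{lem:construction} with $L=(2\,m!\,q)^{-1/(5m)}$.

Theorem~\ref{thm:ineq} then shows that the normal scores of $C_q$ satisfy $W_2^2(\mu,\gamma)=O(q^{1/(40m)})$. The normal distribution function is $1$-Lipschitz and copulas have uniform margins. An optimal coupling thus gives $\|C_q-\CG\|_\infty\le d\eta+W_2^2(\mu,\gamma)/\eta^2$ for every $\eta>0$. Take $\eta=W_2(\mu,\gamma)^{2/3}$.
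\end{proof}

The exponents in the error terms have not been optimized. For $d=3$, the identity also describes the cross-section of the layer.

\begin{corollary}\label{cor:profile}
Let $d=3$, and construct $(Y,V,S)$ as in Section 2 from the normal scores of a MICK $C_q$. Consider the total variation distance between $\rho_{Y,V}$ and the normal law with the same mean and with variance $2q/\gamma(Y)$. This distance tends to $0$ in probability as $q\to0$.
\end{corollary}
\begin{proof}
All four terms in \eqref{eq:deficit} tend to zero. Hence $\xi\to1$ in probability and, by Pinsker's inequality, $G/\gamma(Y)\to1$ in probability. The variance of $\rho_{Y,V}$ is $M/2=2q\xi/G$. Finally, $\Delta$ is the expected divergence of $\rho_{Y,V}$ from the normal law with the same mean and variance, so Pinsker's inequality applies again.
\end{proof}

Sukeda and Sei~\cite{SS2} asked how associativity is related to minimum information. The two properties separate in higher dimensions.

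\begin{corollary}
For $d\ge3$ and all sufficiently small $q>0$, no MICK is Archimedean.
\end{corollary}
\begin{proof}
Associativity of bivariate copulas is preserved under uniform limits. If the claim failed, the bivariate Gaussian copula with correlation $-1/m$ would be associative. It equals its own survival copula. Frank's theorem~\cite{Frank} states that a copula which is associative together with its survival copula is an ordinal sum of Frank copulas and their limiting cases. Any such copula with an everywhere positive density has a bounded density. The Gaussian copula density is positive and unbounded, a contradiction.
\end{proof}

\section{The same constant governs finite samples}

Let $X_1,\dots,X_n$ be independent observations of a vector with independent continuous coordinates, and let
$$N_n=\#\{(i,j):X_i<X_j\}$$
be the number of concordant pairs. The sample Kendall's $\tau$ is obtained by replacing $q$ with $N_n/(n(n-1))$. Since $N_n$ depends only on ranks, we take $X_i\sim\nu$. Throughout this section, $d$ is fixed and $k=k_n$ satisfies
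\begin{equation}\label{eq:window}
k/n\to\infty,\qquad k/n^2\to0.
\end{equation}

We apply the method of types on a grid finer than the layer. This requires a version of Theorem~\ref{thm:ineq} that ignores pairs which the grid cannot resolve. It also requires a count of the histograms that can occur.

\begin{lemma}\label{lem:robust}
There is a function $\omega=\omega_d$ with $\omega(\theta)\to0$ as $\theta\to0$ such that the following holds. If $q>0$, $q_\delta(\mu)\le q$ and $\delta^m\le\theta q$, then
$$I(\mu)\ge\frac1m\log\frac{K_d}{q}+\frac{W_2^2(\mu,\gamma)}{4(d+1)}-\omega(\theta).$$
\end{lemma}
\begin{proof}
Assume $I(\mu)<\infty$. Put $\xi_\delta=GM_\delta/(2\,m!\,q)$ and $r=G/\gamma(Y)\ge G$. Lemma~\ref{lem:polar} gives $\E\xi_\delta\le1$. Since $M\le M_\delta+(\delta/V_*)^m$,
$$\frac{GM}{2\,m!\,q}\le\xi_\delta+\theta rV_*^{-m}\le(\xi_\delta+\sqrt\theta)\,\max(1,r/e)\,\max(1,e\sqrt\theta\,V_*^{-m}).$$
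Integrating the inequality $t\log^+(t/e)\le t\log t-t+1$ at $t=g_v/\gamma$ against $\gamma$, and averaging over $v$, gives $\E\log^+(r/e)\le D$. Hence
$$\E\log\frac{GM}{2\,m!\,q}\le D+\omega(\theta),\qquad \omega(\theta):=\log(1+\sqrt\theta)+\E\log^+\big(e\sqrt\theta\,V_*^{-m}\big).$$
As $\log V_*$ is integrable, $\omega(\theta)\to0$. Substitution in \eqref{eq:identity} gives $I(\mu)\ge\frac1m\log(K_d/q)+D+R-\omega(\theta)$. Now use \eqref{eq:W} and $d/m\le2$.
\end{proof}

Fix $\theta>0$, and let $\delta=2^{-J}$ be the largest power of two with $\delta^m\le\theta k/n^2$. By \eqref{eq:window}, $J\to\infty$. A \emph{cell of level $j$} is a set $2^j\delta(z+[0,1)^d)$ with $z\in\mathbb Z^d$ and $0\le j\le J$. The \emph{histogram} $w$ of a sample records the fraction $w_Q$ of its points in each cell $Q$ of level $0$. Put $\mu_w=\sum_Qw_Q\,\nu(\cdot\mid Q)$, and let $\hat\mu_n$ be the empirical law. If $x'-x>\delta\one$, then the whole cell of $x$ lies below the whole cell of $x'$. Therefore
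\begin{equation}\label{eq:hist}
q_\delta(\mu_w)\le N_n/n^2,\qquad W_2(\mu_w,\hat\mu_n)\le\delta\sqrt d.
\end{equation}

\begin{lemma}\label{lem:count}
The number of histograms $w$ that arise from samples with $N_n\le k$ and satisfy $W_2^2(\mu_w,\gamma)\le T$ is at most $\exp(o(n)\,T)$, uniformly in $T\ge1$.
\end{lemma}
\begin{proof}
Here constants may also depend on $\theta$. By \eqref{eq:hist}, such a sample has $\sum_i|X_i|^2=O(nT)$.

A \emph{diagonal} of level $j$ is a family of cells with indices in $z+\mathbb Z\one$. Points in different cells of one diagonal form a concordant pair. So a diagonal with $r$ points outside its fullest cell contributes at least $r^2/2$ to $N_n$. The number of diagonals of level $j$ that meet the box $[-2^{j/2},2^{j/2}]^d$ is at most
$$b_j:=d\,(4\cdot2^{-j/2}/\delta)^m=O(2^{-j/2}n^2/k).$$
There are $O(nT2^{-j})$ points outside this box. By the Cauchy--Schwarz inequality, the number of points outside the fullest cells of these diagonals is at most
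$$e_j:=O(nT2^{-j})+\sqrt{2kb_j}=O(nT2^{-j/4}).$$
Thus at most $b_j+e_j$ cells of level $j$ are occupied, and at most $2^{dj}b_j+e_j$ cells of any lower level. For each $j\le J$, the number of occupied cells of all levels is consequently at most
$$(j+1)(2^{dj}b_j+e_j)+\sum_{i>j}(b_i+e_i)=O\big((j+1)(2^{dj}n/k+2^{-j/4})\big)\,nT.$$
Letting $j\to\infty$ slowly, we bound this by $\epsilon_nnT$, where $\epsilon_n\to0$ does not depend on $T$.

We now specify a histogram in three steps. The indices of the occupied unit cells satisfy $\sum|z|^2=O(nT)$. For every $\eta>0$, the number of such sets of indices is at most
$$e^{O(\eta nT)}\prod_{z\in\mathbb Z^d}(1+e^{-\eta|z|^2}).$$
The product is finite and $\eta$ is arbitrary, so this number is $\exp(o(n)T)$. Next, we descend through the levels and record which children of each occupied cell are occupied. This can be done in at most $2^{2^d\epsilon_nnT}$ ways. Finally, positive counts can be assigned to the $r\le\epsilon_nnT$ occupied cells of level $0$ in $\binom{n-1}{r-1}\le\epsilon_n^{-r}(1+\epsilon_n)^n$ ways. The last two bounds are also $\exp(o(n)T)$.
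\end{proof}

\begin{theorem}\label{thm:sample}
Let $d\ge2$ be fixed and assume \eqref{eq:window}. Then, under independence,
$$\Prob(N_n\le k)=\Big\{(1+o(1))\,\frac{k}{K_d\,n^2}\Big\}^{n/(d-1)}.$$
Moreover, let $\hat C_n$ be the empirical copula. For each $\eta>0$, there is $c>0$ such that, for large $n$,
$$\Prob\big(\|\hat C_n-\CG\|_\infty>\eta\ \big|\ N_n\le k\big)\le e^{-cn}.$$
\end{theorem}
\begin{proof}
Put $\Lambda_n=\frac1m\log(K_dn^2/k)$.

For the lower bound, fix a large $L$ and take $\mu$ from Lemma~\ref{lem:construction} with $q=(1-1/L)k/n^2$. Under $\mu^{\otimes n}$, Markov's inequality shows that $N_n\le k$ has probability at least $1/L$. The density $\rho_0$ in \eqref{eq:LR} does not depend on $n$. By the law of large numbers, the log likelihood ratio of $\mu^{\otimes n}$ to $\nu^{\otimes n}$ is at most $n\{\Lambda_n+O(L^{-1/8})\}$ with $\mu^{\otimes n}$-probability tending to one. Changing the measure on the intersection of these two events, and then letting $L\to\infty$, gives
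$$\Prob(N_n\le k)\ge e^{-n\Lambda_n-o(n)}.$$

For the upper bound, the multinomial formula shows that a given histogram $w$ has probability at most
$$\exp\Big\{-n\sum_Qw_Q\log\frac{w_Q}{\nu(Q)}\Big\}=e^{-nI(\mu_w)}.$$
By \eqref{eq:hist}, Lemma~\ref{lem:robust} applies with $q=k/n^2$. Fix $t\ge0$ and group the histograms by the integer $T\ge1$ with $T-1\le W_2^2(\mu_w,\gamma)<T$. Lemma~\ref{lem:count} gives
\begin{align*}
\Prob\big(N_n\le k,\ W_2^2(\mu_w,\gamma)\ge t\big)
&\le e^{-n\Lambda_n+n\omega(\theta)}\sum_{T\ge1}\exp\Big\{o(n)T-\frac{n\max(t,T-1)}{4(d+1)}\Big\}\\
&\le\exp\Big\{-n\Lambda_n+n\omega(\theta)-\frac{nt}{4(d+1)}+o(n)\Big\}.
\end{align*}
Taking $t=0$ and then $\theta\to0$ proves the first claim.

For $t>0$, choose $\theta$ with $\omega(\theta)<t/(8(d+1))$ and divide by the lower bound. By \eqref{eq:hist}, the conditional probability that $\hat\mu_n$ lies outside any fixed $W_2$-neighborhood of $\gamma$ is exponentially small. Since $\gamma$ has continuous margins, convergence of $\hat\mu_n$ to $\gamma$ implies uniform convergence of the joint and marginal distribution functions. It therefore implies $\|\hat C_n-\CG\|_\infty\to0$, which proves the second claim.
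\end{proof}

For $d=3$, sort the sample by its first coordinate and reverse the third. The theorem then becomes a statement about two permutations.

\begin{corollary}
Let $\sigma_1,\sigma_2$ be independent uniform permutations of $n$ elements, and let $\mathrm{Inv}(\sigma)=\{(i,j):i<j,\ \sigma(i)>\sigma(j)\}$. Under \eqref{eq:window},
$$\Prob\big(|\mathrm{Inv}(\sigma_1)\setminus\mathrm{Inv}(\sigma_2)|\le k\big)=\Big\{\Big(\frac{3\sqrt3\,\pi e}{2}+o(1)\Big)\frac k{n^2}\Big\}^{n/2}.$$
\end{corollary}

The formula in Theorem~\ref{thm:sample} fails for $k=o(n)$. Indeed, a grid on $[0,1]^d$ with $r=O(n^{1/m})$ cells per side contains $n$ cells with the same index sum. Placing one point in each shows that $\Prob(N_n=0)\ge n!\,r^{-dn}\ge(c/n)^{n/m}$ for some $c>0$.

\section{All negative values of $\tau$ in high dimension}

When $d$ is large, the assumption that $q$ is small can be removed. Let $\Phi$ be the standard normal distribution function, and put $\psi(\ell)=2\Phi(\ell/2)-1$. This is the largest standard normal measure of an interval of length $\ell$. We first show that the standard normal law is nearly a mixture of normal laws on our random lines.

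\begin{lemma}\label{lem:tv}
Let $Y^\circ$ be standard normal on $H$, let $S^\circ\sim N(0,d)$, and let $V$ be uniform on the simplex, all independent. The total variation distance between the law of $Y^\circ+S^\circ V$ and $\nu$ tends to $0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
Put $\zeta=\sqrt d\,(V-\one/d)\in H$. The vector $Y^\circ+S^\circ\one/d$ has law $\nu$. Conditioning on $S^\circ=t\sqrt d$, it suffices to compare $Y^\circ+t\zeta$ with $Y^\circ$ for each fixed $t$.

The vector $\zeta$ is centered, and its covariance is $1/(d+1)$ times the identity of $H$. Hence $\E|\zeta|^2\le1$, and $\E\langle\zeta,\zeta'\rangle^2\le1/d$ for an independent copy $\zeta'$. Conditioning on $|\zeta|\le L$ changes its law by at most $L^{-2}$ in total variation. After this conditioning, the standard formula for normal mixtures gives the $\chi^2$ divergence of $Y^\circ+t\zeta$ from $Y^\circ$ as $\E\exp(t^2\langle\zeta,\zeta'\rangle)-1$. This tends to $0$ by bounded convergence. Finally, let $L\to\infty$.
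\end{proof}

\begin{theorem}
As $d\to\infty$,
$$\sup_{0<q\le2^{-d}}\Big|\mathcal I_d(q)+\log\psi\Big(\sqrt{2\pi d/e}\;q^{1/(d-1)}\Big)\Big|\longrightarrow0.$$
\end{theorem}
\begin{proof}
It suffices to treat sequences $q_d$ along which $\ell_d=\sqrt{2\pi d/e}\,q_d^{1/m}$ has a limit $\ell_\infty\in[0,\infty]$.

For the upper bound, fix $\eta\in(0,1)$ and put $\ell=\min\{(1-\eta)\ell_d,1/\eta\}$. Let $\mu$ be $\nu$ conditioned on two events: $|\sum_ix_i|\le\ell\sqrt d/2$, and the orthogonal projection of $x$ onto $H$ has squared norm at least $m-d^{2/3}$. These events are independent, so $I(\mu)=-\log\psi(\ell)+o(1)$. The density of $\mu$ is at most $(2\pi e)^{-d/2}e^{o(d)}/\psi(\ell)$. The part of the support lying above any one of its points has volume at most $(\ell\sqrt d)^d/d!$. Since $\ell/\psi(\ell)$ is bounded, Stirling's formula gives
$$q(\mu)^{1/m}\le(1+o(1))\,\ell\sqrt{e/(2\pi d)}.$$
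Thus $q(\mu)\le q_d$ for large $d$, and \eqref{eq:mix} applies. By concavity, $\psi((1-\eta)\ell_d)\ge(1-\eta)\psi(\ell_d)$. Also $\psi(1/\eta)\to1$ as $\eta\to0$. Hence $\mathcal I_d(q_d)\le-\log\psi(\ell_d)+o(1)$.

The lower bound is trivial if $\ell_\infty=\infty$. If $\ell_\infty=0$, Lemma~\ref{lem:one}(iii) and \eqref{eq:const} give $K_d^{1/m}\ge(1-o(1))\sqrt{e/d}$. Theorem~\ref{thm:ineq} then yields
$$\mathcal I_d(q_d)\ge\log(\sqrt{2\pi}/\ell_d)-o(1)=-\log\psi(\ell_d)-o(1).$$

Suppose that $0<\ell_\infty<\infty$ and that the lower bound fails. Along a subsequence, there are then laws $\mu$ with densities $f$ such that $q(\mu)=q_d$ and $I(\mu)\le-\log\psi(\ell')$, for a fixed $\ell'>\ell_\infty$. Fix $\ell\in(\ell_\infty,\ell')$. The set $A_0=\{f\ge\eta\varphi\}$ has $\mu(A_0)\ge1-\eta$. For $\eta<1/2$, the data processing inequality gives
$$I(\mu)\ge(1-\eta)\log\frac1{\nu(A_0)}-\eta\log\frac e\eta.$$
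So for a small fixed $\eta$ we have $\nu(A_0)\ge\psi(\ell)+5\eta$. Let $A=A_0\cap\{|x|^2\le d+d^{2/3}\}$. On $A$ we have $f\ge(2\pi e)^{-d/2}e^{-o(d)}$. By Lemma~\ref{lem:tv}, $\Prob(Y^\circ+S^\circ V\in A)\ge\psi(\ell)+4\eta$ for large $d$.

Call $(y,v)$ \emph{good} if $|y|^2\ge m-d^{2/3}$ and the section $\{s:y+sv\in A\}$ has $N(0,d)$-measure at least $\psi(\ell)+2\eta$. For large $d$, the pair $(Y^\circ,V)$ is good with probability at least $\eta$. At good pairs, the density of $Y^\circ$ is at most $(2\pi e)^{-d/2}e^{o(d)}$. So the good pairs have measure at least $(2\pi e)^{d/2}e^{-o(d)}$ under the product of $\mathrm{d}y$ and the law of $V$.

In a good section, take the lowest and the highest parts of $N(0,d)$-measure $\eta$. Each has Lebesgue measure at least $\eta$. By the extremal property of $\psi$, they are at least $\ell\sqrt d$ apart. Restricting \eqref{eq:polar} to these parts gives
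$$q_d\ge\frac{(\ell\sqrt d)^m}{m!}\,(2\pi e)^{-d/2}e^{-o(d)}.$$
This implies $\ell_\infty\ge\ell$, a contradiction.
\end{proof}

\section{Confirmation in explicit cases}

The following checks are not used in the proofs.

For $d=2$, Lemma~\ref{lem:one} gives $K_2=e^{-2}$. As $\theta\to-\infty$, the Frank copula with parameter $\theta$ concentrates around the antidiagonal with a logistic profile of scale $1/|\theta|$. It has $q\sim1/|\theta|$ and $I=\log|\theta|-2+o(1)$. Hence $qe^I\to e^{-2}$, as Theorem~\ref{thm:mick} and \cite{SS2} together require.

For $d=3$, the Gaussian copula with common correlation $r>-1/2$ has
$$q=\frac18+\frac3{4\pi}\arcsin r,\qquad I=-\frac12\log\{(1+2r)(1-r)^2\}.$$
As $r\downarrow-1/2$, we obtain $qe^{2I}\to1/(3\sqrt3\pi)=\frac e2K_3$. Thus the Gaussian family has the same limit as MICK, but its information exceeds the minimum by $\frac12(1-\log2)+o(1)$. Identity \eqref{eq:deficit} accounts for this gap. The Gaussian layer has constant thickness, so in the limit $\xi=\gamma(Y)/\E\gamma(Y)$. This variable is uniform on $(0,2)$, and $\frac12\E[\xi-1-\log\xi]=\frac12(1-\log2)$.

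\section{Conclusion}

In every dimension, Kendall's $\tau$ bounds the information of a copula from below through \eqref{eq:main}, and the constant is the best possible. Among the copulas that minimize $\tau$, the entropy principle selects the Gaussian one as its limit, although neither the constraint nor the objective refers to normal margins. The same constant gives the exponential asymptotics of the lower tail of the sample Kendall's $\tau$ throughout the range $n\ll k\ll n^2$.

Several questions remain. We have not proved that MICK is unique at a fixed $\tau$ when $d\ge3$, and we have a closed form for $a_d$ only when $d=2,3$. The range $k\asymp n$, which lies between Theorem~\ref{thm:sample} and the antichain case of \cite{EP}, is not covered. It would also be interesting to know which copula is selected when all pairwise values of $\tau$ are prescribed and approach the boundary of their feasible region.

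\end{document}
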